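\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rra}{k_{\mathrm{RRA}}}

\begin{document}
\title{On the Number of Undecided Users of Competing Wireless Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $J$ wireless providers that compete in prices for $I$ atomic users with random channels. When the users' relative risk aversion is below one, there is known to be a market clearing equilibrium in which at most $J-1$ users are undecided between providers. We show how this fails above that threshold. Suppose that the users are i.i.d., that supplies are proportional to $I$, and that the corresponding nonatomic market is smooth and has a stable equilibrium with spare supply and with marginal users between every two providers. Then, for fixed $J\ge2$ and in probability as $I$ grows, every equilibrium is mixed and has $\Theta(I^{2/3})$ undecided users. Under strong enough log-normal shadowing and ample supply, these assumptions hold for every smooth concave utility whose relative risk aversion is nondecreasing and exceeds one somewhere. For a symmetric duopoly, the rescaled equilibria converge to a translate of the saddle point of a Brownian zero-sum game, which we prove to be almost surely unique among compactly supported strategies.
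\end{abstract}

\section{Introduction and Related Work}
A wireless user who may choose among several providers weighs their prices against his channel to each of them. Since channels are random, an exact balance between two providers should be rare. One therefore expects that, once prices have settled, nearly every user has a definite provider.

Gaji\'c, Huang and Rimoldi \cite{GHR09} proved this for two providers and the utility $\log(1+t)$. Their equilibrium clears the market, maximizes the total network utility, and has at most one \emph{undecided} user, who buys from both providers. They remarked that their results extend to strictly concave increasing utilities. Their later paper \cite{GHR14} treats $J$ providers and bounds the number of undecided users by $J-1$, but its equilibrium theorem requires the relative risk aversion of the utilities to be below one.

We ask how much survives without that requirement. It is elementary that a seller facing inelastic demand may leave some supply unsold. One might still hope for an equilibrium, inefficient and perhaps slightly randomized, with a bounded number of undecided users. We show that this is impossible even in markets whose nonatomic version is very well behaved.

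We make three contributions.
\begin{itemize}
\item \emph{Tight Lower Bound}: For i.i.d.\ users whose nonatomic market is smooth and has a stable, contested equilibrium with spare supply (Assumptions \ref{as:reg} and \ref{as:eq}), every equilibrium has $\Theta(I^{2/3})$ undecided users, in probability. Here a user is undecided if the equilibrium does not determine his provider. That many users actually change provider between two independent plays of the equilibrium, although no channel has changed (Theorem \ref{th:main}).
\item \emph{Sharpness of the Threshold}: Every smooth concave utility whose relative risk aversion is nondecreasing and exceeds one somewhere gives such a market, under sufficiently strong log-normal shadowing and with enough supply (Proposition \ref{pr:example}). Hence the threshold of \cite{GHR14} cannot be raised to $1+\epsilon$, even if one gives up efficiency, admits mixed strategies, and relaxes $J-1$ to $o(I^{2/3})$.
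\item \emph{Limit of the Equilibria}: For a symmetric duopoly satisfying the same assumptions, the rescaled equilibria converge to a translate of the saddle point of the zero-sum game $B(\eta_2-\eta_1)-\eta_1^2+\eta_2^2$, where $B$ is Brownian motion. This game has almost surely exactly one compactly supported saddle point (Proposition \ref{pr:saddle} and Theorem \ref{th:limit}).
\end{itemize}

The closest earlier results are those of \cite{GHR09,GHR14}. Hsu et al.\ \cite{Hsu} likewise use genericity to limit the effect of ties at Walrasian prices. Mixed pricing caused by undercutting goes back at least to Shilony \cite{Shilony} and Varian \cite{Varian}, and has been studied on networks of sellers in \cite{BLN,HS}. In those models a positive mass of buyers changes seller at a single price difference, whereas our users' thresholds are drawn from a density. With a continuum of such users, dominant diagonal conditions lead to a unique pure equilibrium \cite{MR,CN}. Our stability assumption and its verification follow that approach.

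The exponent comes from cube root asymptotics \cite{Chernoff,KP}, which Prasad \cite{Prasad} applied to a monopolist pricing from a sample. A change of $r$ in a log price moves about $Ir$ users. It costs about $Ir^2$ on average and has a random effect of order $\sqrt{Ir}$, and the two balance at $r=I^{-1/3}$. Our localization and weak convergence arguments adapt those of Kim and Pollard \cite{KP}. For a single seller the noise only displaces the optimal price. The new point is that under competition one provider's noise is the negative of another's, which forces randomization on that entire scale. We know of no earlier lower bound or limit theorem of this kind for mixed price equilibria.

Section \ref{sec:model} gives the model, and Section \ref{sec:nonatomic} the assumptions and examples. The lower bound is in Section \ref{sec:oligopoly} and the limit theorem in Section \ref{sec:duopoly}. Section \ref{sec:conclusion} concludes, and the longer proofs are in the appendix.

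\section{Problem Formulation and Model}\label{sec:model}
There are $I$ users and a fixed number $J\ge2$ of providers. Provider $j$ owns $Q_j=\rho_jI$ units of a divisible resource and announces a unit price $p_j>0$. User $i$ requests amounts $q_{ij}\ge0$ that maximize
\[
a_i\,v\Big(\sum_j \frac{q_{ij}}{g_{ij}}\Big)-\sum_jp_jq_{ij},
\]
where $a_i>0$ is his willingness to pay and $g_{ij}>0$ is his channel quality offset. Throughout, $v$ is twice continuously differentiable on $[0,\infty)$, with $v'>0>v''$ and $v'(\infty)=0$. Its relative risk aversion is $\rra(t)=-tv''(t)/v'(t)$. The types $(a_i,g_{i1},\dots,g_{iJ})$ are i.i.d.\ with a law that does not depend on $I$, and the providers know the realized types. We drop the index $i$ for a generic user.

Put $x_j=\log p_j$, $z_{ij}=\log(g_{ij}/a_i)$ and $y_0=\log v'(0)$. Define $d(y)$ by $v'(d(y))=e^y$ for $y<y_0$ and $d(y)=0$ otherwise, and let $s(y)=e^yd(y)$. User $i$ goes to a provider that minimizes $x_j+z_{ij}$. There he requests $g_{ij}d(x_j+z_{ij})$ units, whose cost $a_is(x_j+z_{ij})$ we call his \emph{spending}. Differentiation gives
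\begin{equation}\label{eq:elastic}
(\log s)'(y)=1-\frac1{\rra(d(y))},\qquad y<y_0.
\end{equation}
Thus spending falls with the price exactly where $\rra<1$.

A user who is tied between providers may choose one of them or split his request. We allow any Borel rule for this, including rules that depend on the whole network. As in \cite{GHR09}, the payoff of provider $j$ is its revenue\footnote{This is the revenue in Section III of \cite{GHR09}. We read the maximum in Section IV there as a misprint for the minimum.}
\[
R_j(x)=p_j\min\Big(Q_j,\sum_iq_{ij}\Big).
\]

\begin{definition}
An \emph{equilibrium} is a Nash equilibrium $\mu=(\mu_1,\dots,\mu_J)$, pure or mixed, of the providers' game. A user is \emph{undecided} if there are two providers from each of which he requests a positive amount with positive probability under $\mu$. We write $U(\mu)$ for the number of undecided users. We write $N(\mu)$ for the expected number of \emph{handovers} between two independent draws of the prices from $\mu$, that is, of users who buy from exactly one provider in the first draw and from exactly one other provider in the second.
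\end{definition}

Clearly $N(\mu)\le U(\mu)$. In a pure equilibrium, $U$ counts the users who split their demand, as in \cite{GHR09,GHR14}. The quantity $N$ ensures that our lower bound does not rest on rarely used prices.

Below, $\|x\|=\max_j|x_j|$ and $e_j$ is the $j$th unit vector. Unnumbered constants $c,C>0$ do not depend on $I$ and may change from line to line. Where measurability is an issue, probabilities are inner probabilities.

\section{Nonatomic Case}\label{sec:nonatomic}
Ignoring ties, a generic user's spending at provider $j$ and its mean are
\[
f_j(x)=a\,s(x_j+z_j)\,\one\{x_j+z_j<x_k+z_k\text{ for all }k\ne j\},\qquad \pi_j(x)=\E f_j(x).
\]
With a continuum of users, provider $j$ would earn $\min(\rho_je^{x_j},\pi_j(x))$ per user.

\begin{assumption}[Smoothness]\label{as:reg}
The variable $a$ is bounded, $s$ is bounded and Lipschitz, and each $\pi_j$ is twice continuously differentiable. For distinct $j,k,l$, the variable $z_j-z_k$ and the pair $(z_j-z_k,z_j-z_l)$ have bounded densities.
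\end{assumption}

The second assumption concerns an equilibrium of the nonatomic market. By choosing the unit of each provider's resource, we place it at $x=0$. Let $E_{jk}$ be the event that $z_j$ and $z_k$ are smaller than all other $z_l$. Put $w=a\,s(\min_lz_l)$ and
\[
n_{jk}(u)=w\,\one_{E_{jk}}\big(\one\{z_j-z_k<u\}-\one\{z_j-z_k<0\}\big).
\]
This is approximately the spending that $j$ takes from $k$ when $x_k-x_j$ moves from $0$ to $u$.

\begin{assumption}[Stable, contested equilibrium with spare supply]\label{as:eq}
For every $j$:
\begin{itemize}
\item[(i)] $\pi_j(0)<\rho_j$;
\item[(ii)] $x_j\,\partial_j\pi_j(x)<0$ whenever $|x_j|=\|x\|>0$;
\item[(iii)] $A_j>\sum_{k\ne j}|b_{jk}|$, where $A_j=-\partial_j^2\pi_j(0)$ and $b_{jk}=\partial_k\partial_j\pi_j(0)$;
\item[(iv)] for $k\ne j$, the limit $\sigma_{jk}^2=\lim_{u\to0}\E[n_{jk}(u)^2]/|u|$ exists and is positive.
\end{itemize}
\end{assumption}

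Condition (ii) says that the provider farthest from equilibrium attracts more spending by moving toward it. It implies $\partial_j\pi_j(0)=0$ and $\pi_j(0)>0$. Condition (iv) says that every two providers share marginal users.

\begin{proposition}[Log-Normal Shadowing]\label{pr:example}
Let $\rra$ be nondecreasing and larger than one somewhere, and put $\theta=1-1/\sup\rra\in(0,1]$. Let $a_i=1$, and let the $\log g_{ij}$ be i.i.d.\ $\mathcal N(0,\tau^2)$. For each $J\ge2$ there is $\tau_0$ such that, if $\tau\ge\tau_0$ and the $\rho_j$ are large enough, Assumptions \ref{as:reg} and \ref{as:eq} hold after a common change of unit. For $J=2$ one can take $\tau_0=0.9/\theta$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

\begin{itemize}
\item Example 1: The utility $v(t)=(1-(1+t)^{-\epsilon})/\epsilon$ tends to $\log(1+t)$ as $\epsilon\downarrow0$, and has $\rra(t)=(1+\epsilon)t/(1+t)<1+\epsilon$. The proposition applies for every $\epsilon>0$, although the shadowing it requires grows as $\epsilon$ shrinks.
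\item Example 2: For two providers and $v(t)=t/(1+t)$ we have $\tau_0=1.8$. If the resource is downlink power, independent shadowing of $8$ dB gives $\tau\approx1.84$ and is sufficient.
\end{itemize}

\section{Oligopoly Case}\label{sec:oligopoly}
From now on Assumptions \ref{as:reg} and \ref{as:eq} are in force. We first show that prices outside a window of width about $I^{-1/3}$ can be improved.

\begin{lemma}\label{lem:improve}
There are constants $0<\gamma\le M_0\le M$, $\kappa\in(0,1/3]$ and $c_0>0$ with the following property. For every $\delta>0$ there is $K\ge1$ such that, for large $I$ and $r=KI^{-1/3}$, the statements below hold with probability at least $1-\delta$, simultaneously for all $j$, all $x$ and all resolutions of ties.
\begin{itemize}
\item[(a)] If $x_j\le-M_0$ and all $x_k\ge x_j-\gamma/2$, then raising $x_j$ by $\gamma/2$ gives a positive revenue of at least $e^{\gamma/2}R_j(x)$.
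\item[(b)] If $x_j>M$ and all $x_k\ge-M_0$, then moving $x_j$ to $-M_0$ gives more than $2R_j(x)$.
\item[(c)] If $r\le|x_j|\le M$ and $\|x\|\le(1+\kappa)|x_j|$, then moving $x_j$ to $(1-\kappa)x_j$ gives at least $R_j(x)+c_0Ix_j^2$.
\item[(d)] If $\|x\|\le2r$, the demand at $j$ lies between $c_0I$ and $Q_j-c_0I$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:improve}.
\end{proof}

\begin{proposition}\label{pr:exist}
For large $I$, on the event of Lemma \ref{lem:improve}, an equilibrium exists and every equilibrium is supported in $[-r,r]^J$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

Next we magnify the window. For a function $f$ of the type, write $\G f=\sum_{i=1}^I(f^i-\E f)$, where $f^i$ is its value for user $i$. With $x=I^{-1/3}\xi$, put
\[
Y_j^I(\xi)=I^{-1/3}\big[R_j(x)-I\pi_j(0,x_{-j})-\G f_j(0)\big].
\]
The subtracted terms do not depend on $x_j$. So the game with payoffs $Y^I$ has the same equilibria as the original game, up to rescaling.

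\begin{lemma}\label{lem:limit}
The process $Y^I$ converges in distribution, in the topology of uniform convergence on compact sets, to
\begin{equation}\label{eq:Y}
Y_j(\xi)=-\frac{A_j}2\xi_j^2+\sum_{k\ne j}b_{jk}\xi_j\xi_k+\sum_{k\ne j}B_{jk}(\xi_k-\xi_j).
\end{equation}
Here the $B_{jk}/\sigma_{jk}$, $j<k$, are independent two-sided standard Brownian motions, and $B_{kj}(u)=-B_{jk}(-u)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

The identity $B_{kj}(u)=-B_{jk}(-u)$ reflects the fact that a marginal user spends the same amount at either provider. It is the source of the lower bound.

\begin{lemma}\label{lem:nopure}
Almost surely, for every $\xi\in\R^J$ there are $j$ and $t\in[-1,1]$ with $Y_j(\xi+te_j)>Y_j(\xi)$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$ let
\[
Z_\xi(t)=\sum_{j<k}\big[B_{jk}(\xi_k-\xi_j+t)-B_{jk}(\xi_k-\xi_j-t)\big].
\]
Pairing the terms $B_{jk}$ and $B_{kj}$ in (\ref{eq:Y}) gives
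\[
\sum_j\big[Y_j(\xi\pm te_j)-Y_j(\xi)\big]=\mp Z_\xi(t)+O(t).
\]
If the lemma fails at $\xi$, both sums are nonpositive. Then there are integers $K,D$ with $\|\xi\|\le K$ and $|Z_\xi(t)|\le Dt$ on $[0,1]$.

For fixed $K,D$ we exclude this by the nowhere differentiability argument of \cite{DEK}. Let $m=8J+1$, and let $\xi'$ be a point of $n^{-4}\mathbb Z^J\cap[-K,K]^J$ nearest to $\xi$. Brownian paths are locally $1/3$-H\"older, so $|Z_{\xi'}-Z_\xi|=O(n^{-4/3})$ on $[0,1]$. Hence, for all large $n$, some grid point $\xi'$ satisfies
\[
|Z_{\xi'}(l/n)|\le(Dm+1)/n,\qquad l=1,\dots,m.
\]
For each fixed $\xi'$, the process $Z_{\xi'}$ is a Brownian motion with variance $2\sum_{j<k}\sigma_{jk}^2>0$ per unit time. So this event has probability $O(n^{-m/2})$. There are $O(n^{4J})$ grid points, and $n^{4J-m/2}\to0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:reg} and \ref{as:eq} hold. For every $\delta>0$ there are $c,C>0$ such that, for all large $I$, the following hold with probability at least $1-\delta$, under every rule for ties.
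\begin{itemize}
\item[(a)] An equilibrium exists. In every equilibrium, all log prices lie within $CI^{-1/3}$ of $0$ and each provider leaves at least $cI$ units unsold.
\item[(b)] Every equilibrium $\mu$ satisfies
\[
cI^{2/3}\le N(\mu)\le U(\mu)\le CI^{2/3}.
\]
\item[(c)] At every price vector $x$, some provider $j$ can earn more than $(1+cI^{-2/3})R_j(x)$ by changing its price. At $x=0$, no provider $j$ can earn more than $(1+CI^{-2/3})R_j(0)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Since $v$ is strictly increasing, part (a) shows that no equilibrium maximizes the total network utility. Market clearing prices still exist and still maximize it, as shown in \cite{GHR09,GHR14}, but they are not an equilibrium of the providers' game. Part (c) determines the order of the best approximate equilibrium in deterministic prices.

\section{Duopoly Case}\label{sec:duopoly}
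For two symmetric providers, the limit game reduces to a game with no parameters. Let $B$ be a two-sided standard Brownian motion, known to both players. Player 1 chooses $\eta_1\in\R$ to maximize, and player 2 chooses $\eta_2\in\R$ to minimize,
\begin{equation}\label{eq:Gamma}
\Gamma(\eta_1,\eta_2)=B(\eta_2-\eta_1)-\eta_1^2+\eta_2^2.
\end{equation}
With $\eta_2$ held at zero, this is Chernoff's maximization problem \cite{Chernoff}.

\begin{proposition}[Unique Saddle Point]\label{pr:saddle}
Almost surely, $\Gamma$ has exactly one saddle point $(\lambda_1,\lambda_2)$ in compactly supported mixed strategies.
\end{proposition}
\begin{proof}
See Appendix \ref{app:saddle}.
\end{proof}

\begin{theorem}\label{th:limit}
Let Assumptions \ref{as:reg} and \ref{as:eq} hold with $J=2$, $A_1=A_2=A$ and $b_{12}=b_{21}=b$, as in Proposition \ref{pr:example}. Put $\ell=(2\sigma_{12}/A)^{2/3}$. For each $I$, choose an equilibrium measurably whenever one exists, and let $\nu_j^I$ be the law of $I^{1/3}x_j/\ell$ under it.

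The strategies $\lambda_1,\lambda_2$ almost surely have a common mean $\bar\eta$. As a random pair of measures with the weak topology, $(\nu_1^I,\nu_2^I)$ converges in distribution to the pair obtained by translating $\lambda_1$ and $\lambda_2$ by $b\bar\eta/(A-b)$.
\end{theorem}
\begin{proof}
Take any compactly supported equilibrium of $Y$, with means $m_1,m_2$. Consider provider 1 adding $t$ to its random price and, separately, provider 2 subtracting $t$ from its own. Both deviations replace $\xi_2-\xi_1$ by $\xi_2-\xi_1-t$, so the Brownian terms cancel in the sum of the two gains. Therefore
\[
t(A+b)(m_2-m_1)-At^2\le0\qquad\text{for all }t.
\]
As $A>|b|$, we get $m_1=m_2=m$. The case $A=2$, $b=0$, $\sigma_{12}=1$ shows that $\lambda_1$ and $\lambda_2$ have a common mean.

Write $\xi_j=bm/A+\ell\eta_j$ and $B(u)=B_{12}(\ell u)/(\sigma_{12}\sqrt\ell)$, which is a standard Brownian motion. Note that $A\ell^2/2=\sigma_{12}\sqrt\ell$. Against the opponent's strategy, the expected payoffs of the two providers are then $\pm\sigma_{12}\sqrt\ell$ times the expectation of $\Gamma$, up to terms that do not depend on their own choices. By Proposition \ref{pr:saddle}, $\eta_j$ has law $\lambda_j$. Taking means gives $m=bm/A+\ell\bar\eta$, and so $\xi_j/\ell=\eta_j+b\bar\eta/(A-b)$.

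Let $\mu^I$ be the chosen equilibrium in the variables $\xi$. By Proposition \ref{pr:exist}, for large $I$ it exists and is supported in $[-K,K]^2$ with probability at least $1-\delta$, where $K=K(\delta)$. By this tightness and Lemma \ref{lem:limit}, every subsequence of $(Y^I,\mu^I)$ has a further subsequence converging in distribution to some $(Y,\mu)$.

The property of being an equilibrium supported in $[-K,K]^2$ is preserved when the strategies converge weakly and the payoffs converge locally uniformly to continuous functions. By the portmanteau theorem, $\mu$ has this property for $Y$ with probability at least $1-\delta$. Since $\delta$ is arbitrary, $\mu$ is almost surely a compactly supported equilibrium of $Y$. We have just identified that equilibrium, so all subsequential limits agree.
\end{proof}

The translation does not affect $p_2/p_1$. Thus the random cut that divides the users between the providers has a limit law that depends on the utility and the channels only through the scale $\ell$.

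\section{Conclusion and Future Directions}\label{sec:conclusion}
The bound of $J-1$ undecided users depends on elastic demand. In the smooth markets with spare supply studied here, which occur at relative risk aversion arbitrarily close to one, the correct order is $I^{2/3}$. We have not treated markets in which some supply constraints bind, and we do not claim uniqueness for finite $I$. Uniqueness in the limit game (\ref{eq:Y}) remains open for asymmetric providers and for $J\ge3$.

\appendices

\section{Log-normal shadowing (proof of Proposition \ref{pr:example})}\label{app:example}
By (\ref{eq:elastic}), $(\log s)'$ is nonincreasing on $(-\infty,y_0)$, with limit $\theta$ at $-\infty$ and limit $-\infty$ at $y_0$. So $0\le s'\le s\le s(y_1)$ on some half-line $(-\infty,y_1]$ with $y_1<y_0$. On $[y_1,y_0)$ the derivative $s'=s+e^{2y}/v''(d(y))$ is bounded. Since $s$ is continuous and vanishes from $y_0$ on, it is bounded and Lipschitz.

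Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. In the original units,
\[
\pi_j(x)=\frac1\tau\int s(y)\,\phi\Big(\frac{y-x_j}\tau\Big)\prod_{k\ne j}\bar\Phi\Big(\frac{y-x_k}\tau\Big)dy,
\]
which is smooth and positive. The differences of the $z_j$ are nondegenerate Gaussian, so Assumption \ref{as:reg} holds.

Let $\E_x$ and $\mathrm{Cov}_x$ refer to the density of $y$ proportional to this integrand. Put $\psi_j=\partial_j\log\pi_j=\tau^{-2}\E_x[y-x_j]$. Since $\phi/\bar\Phi$ is strictly increasing,
\begin{equation}\label{eq:cross}
\partial_k\psi_j=\tau^{-3}\,\mathrm{Cov}_x\Big(y,\frac{\phi}{\bar\Phi}\Big(\frac{y-x_k}\tau\Big)\Big)>0,\qquad k\ne j.
\end{equation}
If we integrate in the variable $y-x_j$, a common shift of all log prices affects only the factor $s$. As $(\log s)'$ is nonincreasing and not constant,
\begin{equation}\label{eq:diag}
\sum_{k=1}^J\partial_k\psi_j=\tau^{-2}\,\mathrm{Cov}_x\big(y,(\log s)'(y)\big)<0.
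\end{equation}

Thus $\chi(t)=\psi_j(t,\dots,t)$ is strictly decreasing. It is negative for $t\ge y_0$, because then $y<t$ on the support of the density. For $t\le y_1$, log-concavity gives $s(t+\tau u)/s(t)\le e^{\tau|u|}$, and this ratio tends to $e^{\theta\tau u}$ as $t\to-\infty$. By dominated convergence, $\chi$ is positive near $-\infty$ whenever $F(\theta\tau)>0$, where
\[
F(\beta)=\int u\,e^{\beta u}\phi(u)\bar\Phi(u)^{J-1}du.
\]
The function $F$ increases to $+\infty$, which gives $\tau_0$. For $J=2$, Gaussian integration by parts yields
\[
e^{-\beta^2/2}F(\beta)=\beta\,\bar\Phi(\beta/\sqrt2)-\phi(\beta/\sqrt2)/\sqrt2.
\]
At $\beta=0.9$ the first term exceeds $0.235$ and the second is below $0.231$.

For $\tau\ge\tau_0$, let $t^*$ be the zero of $\chi$ and let $x^*=(t^*,\dots,t^*)$. We check Assumption \ref{as:eq} with $x^*$ as the origin.

Condition (i) reads $\rho_j>e^{-t^*}\pi_j(x^*)$ in the original units. For (ii), if $x_j-t^*=\|x-x^*\|>0$, then all $x_k\le x_j$, and (\ref{eq:cross}) gives $\psi_j(x)\le\chi(x_j)<0$. If $t^*-x_j=\|x-x^*\|>0$, it gives $\psi_j(x)\ge\chi(x_j)>0$. At $x^*$ we have $\partial_k\partial_j\pi_j=\pi_j\partial_k\psi_j$ for all $k$, so (\ref{eq:cross}) and (\ref{eq:diag}) give (iii). Finally, dominated convergence gives (iv) with
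\[
\sigma_{jk}^2=\tau^{-2}\int s(y)^2\,\phi\Big(\frac{y-t^*}\tau\Big)^2\,\bar\Phi\Big(\frac{y-t^*}\tau\Big)^{J-2}dy>0.
\]

\section{Fluctuations of spending}\label{app:fluct}
Almost surely, for each $j\ne k$ the differences $z_{ij}-z_{ik}$ are distinct across users. So at any prices at most $J-1$ users are tied between $j$ and another provider. Uniformly in $x$ and in the resolution of ties, the total spending at $j$ is therefore
\begin{equation}\label{eq:spend}
S_j(x)=I\pi_j(x)+\G f_j(x)+O(1),
\end{equation}
and $R_j(x)=\min(Q_je^{x_j},S_j(x))$. Define
\begin{align*}
\Delta(t)&=\max_j\sup_{\|x\|\le t}|\G(f_j(x)-f_j(0))|,\\
\tilde f_j(x)&=f_j(x)-f_j(0)-\sum_{k\ne j}n_{jk}(x_k-x_j).
\end{align*}
Let $T_t$ be the event that three of a user's $z_l$ lie in an interval of length $2t$. It is empty for $J=2$, and $\Pr(T_t)\le Ct^2$ in general.

\begin{lemma}\label{lem:fluct}
For $t>0$ we have $\E\Delta(t)\le C\sqrt{It}$. For $0<t\le1/2$ we have
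\[
\E\sup_{\|x\|\le t}|\G\tilde f_j(x)|\le Ct\sqrt{I\log(1/t)}.
\]
\end{lemma}
\begin{proof}
We use the bracketing inequality \cite[Theorem 2.14.2]{VW}. If a class $\mathcal F$ has envelope $F$ and is covered by $N_{[\,]}(\varepsilon)$ brackets of $L^2$ size $\varepsilon$, then
\[
\E\sup_{f\in\mathcal F}|\G f|\le C\sqrt I\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon.
\]

Let $x$ range over a cube of side $\beta$. Then $f_j(x)$ and $n_{jk}(x_k-x_j)$ vary by at most $C\min(\beta,1)$, unless some $z_j-z_k$ lies in a given interval of length $2\beta$. That event has probability at most $C\beta$, and on it they vary by at most $C$. So each cube gives a bracket of size $C\sqrt\beta$, and both classes in the lemma have $N_{[\,]}(\varepsilon)\le(1+Ct/\varepsilon^2)^J$. The same estimate gives the first class an envelope of norm $C\sqrt t$, and the first bound follows.

For the second class, let $\|x\|\le t$ and consider a user outside $T_t$. At $x$ he can only choose one of his two best providers at $0$. If $j$ is not one of them, $\tilde f_j(x)=0$. If they are $j$ and $k$, then
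\[
\tilde f_j(x)=\big(a\,s(x_j+z_j)-w\big)\one\{z_j-z_k<x_k-x_j\}.
\]
When this indicator is one, $|x_j+z_j-\min_lz_l|\le3t$. Hence $Ct+C\one_{T_t}$ is an envelope. Its norm is at most $Ct$, and the second bound follows.
\end{proof}

\section{Profitable price changes (proof of Lemma \ref{lem:improve})}\label{app:improve}
\emph{Parts (a) and (b).} Since $\pi_j(0)>0$, there is $\gamma>0$ such that each event $D_j=\{z_j+\gamma<\min_{k\ne j}z_k\}$ has positive probability. Since $d(y)\to\infty$ as $y\to-\infty$, monotone convergence gives $M_0\ge\gamma$ with
\[
\E\big[g_j\,d(z_j+\gamma-M_0)\one_{D_j}\big]>\rho_j\qquad\text{for all }j.
\]
If $x_j\le\gamma-M_0$ and all $x_k\ge x_j-\gamma$, the users in $D_j$ strictly prefer $j$. By the law of large numbers, with probability tending to one, $j$ sells its whole supply at all such $x$.

In (a), the new revenue is therefore $Q_je^{x_j+\gamma/2}$, while $R_j(x)\le Q_je^{x_j}$. In (b), the new revenue is $\rho_jIe^{-M_0}$, while $R_j(x)\le C\,\#\{i:z_{ij}<y_0-M\}$. If we fix $M\ge M_0$ large enough, (b) holds with probability tending to one.

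\emph{Part (c).} For vectors $u$ with $u_j=1$, put $H(t,u)=\partial_j\pi_j(tu)/t$. This extends continuously to $t=0$, with $H(0,u)=-A_j+\sum_{k\ne j}b_{jk}u_k$. By (ii) and (iii), $H<0$ on the compact set where $|t|\le M$ and $\|u\|=1$. Hence there are $c_1>0$ and $\kappa\in(0,1/3]$ such that
\begin{equation}\label{eq:drift}
x_j\,\partial_j\pi_j(x)\le-c_1x_j^2\qquad\text{if }|x_j|\le M,\ \|x\|\le(1+3\kappa)|x_j|.
\end{equation}
By (i) and dominated convergence, we may decrease $\kappa$ so that also
\begin{equation}\label{eq:slack}
\E\big[a\,s(z_j)\one\{z_j\le z_k+2\kappa M\text{ for all }k\}\big]<\rho_j.
\end{equation}

Let $\varepsilon=c_1\kappa/64$ and $r_m=2^mr$. By Lemma \ref{lem:fluct} and Markov's inequality,
\[
\sum_{m\ge0}\Pr\big(\Delta(2r_m)>\varepsilon Ir_m^2\big)\le\frac C\varepsilon\sum_{m\ge0}(2^mK)^{-3/2}.
\]
Choose $K\ge1$ so that this is at most $\delta/2$. Outside these events,
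\begin{equation}\label{eq:peel}
\Delta(t)\le\varepsilon It^2\qquad\text{for all }t\ge r.
\end{equation}

Let $x$ be as in (c), and let $x'$ be the price vector after the move. Since $(1+\kappa)/(1-\kappa)\le1+3\kappa$, inequality (\ref{eq:drift}) holds on the segment from $x$ to $x'$. It gives $\pi_j(x')-\pi_j(x)\ge c_1\kappa x_j^2/2$. By (\ref{eq:spend}), (\ref{eq:peel}) and $Ix_j^2\ge I^{1/3}$, for large $I$,
\[
S_j(x')-S_j(x)\ge\tfrac12c_1\kappa Ix_j^2-2\Delta(2|x_j|)-C\ge\tfrac14c_1\kappa Ix_j^2.
\]

It remains to account for the supply. If $x_j<0$, the cap $Q_je^{x_j}$ rises by at least $\rho_jIe^{-M}\kappa|x_j|\ge cIx_j^2$. Both terms of the minimum defining $R_j$ then rise as required.

If $x_j>0$, then $x_j'>0$ and $x_k'-x_j'\le2\kappa M$ for all $k$. At $x'$ a user thus requests at most $g_jd(z_j)=a\,s(z_j)$ from $j$, and only on the event in (\ref{eq:slack}). By the law of large numbers, with probability tending to one, the supply is not exhausted at any such $x'$. So $R_j(x')=S_j(x')$, while $R_j(x)\le S_j(x)$. This proves (c).

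\emph{Part (d).} By (\ref{eq:spend}) and (\ref{eq:peel}), uniformly for $\|x\|\le2r$, the demand is
\[
e^{-x_j}S_j(x)=I\pi_j(0)+\G f_j(0)+o(I).
\]
Now use the law of large numbers and $0<\pi_j(0)<\rho_j$.

\section{Existence and location of equilibria (proof of Proposition \ref{pr:exist})}\label{app:exist}
\emph{Location.} Fix an equilibrium. A sufficiently low log price is below all rival log prices with positive probability. By (a), every provider can therefore obtain a positive expected revenue. Since $R_j\le Q_je^{x_j}$, the supports are bounded below.

Let $L$ be the lowest point of any support. If $L<-M_0$, some provider puts positive mass on $[L,\min(L+\gamma/2,-M_0)]$. There (a) gives a strict improvement against almost all rival prices, which is impossible. So all supports lie in $[-M_0,\infty)$, and by (b) in $[-M_0,M]$.

Let $t$ be the largest absolute value of a point of any support. If $t>r$, some provider puts positive mass on $\{|x_j|>\max(r,t/(1+\kappa))\}$, where (c) gives a strict improvement. Hence $t\le r$.

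We also record a consequence of (a)--(c).
\begin{itemize}
\item[($*$)] For every $x_j\notin[-r,r]$ there is a log price in $[-r,r]$ that earns more against all $x_{-j}\in[-r,r]^{J-1}$.
\end{itemize}
Indeed, finitely many moves (a) or (b) bring $x_j$ into $[-M,M]$, and finitely many moves (c) then bring it into $[-r,r]$.

\emph{Existence.} We use the theorem of Simon and Zame \cite{SZ} and then show that ties do not occur, as is done for Bertrand networks in \cite{BLN}. The theorem concerns compact metric strategy spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some Borel selection of the correspondence defines a game with a mixed equilibrium.

Take the strategy spaces $[-2r,2r]$, on which revenue equals spending by (d). Assign to $x$ the set of revenue vectors obtained from all ways of splitting the tied users. These sets are nonempty, compact and convex. The correspondence is bounded and has a closed graph. We obtain a selection $\tilde R$ and an equilibrium $\mu$ with payoffs $V_j$. Since (c) holds for all resolutions of ties, the argument above shows that $\mu$ is supported in $[-r,r]^J$.

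Let $R_j^+(x)$ be the revenue of $j$ when it wins all its ties. Then $\tilde R_j(x-te_j)\to R_j^+(x)$ as $t\downarrow0$. Bounded convergence and the equilibrium inequalities give
\begin{equation}\label{eq:plus}
\int R_j^+(x_j,x_{-j})\,d\mu_{-j}\le V_j\qquad\text{for }|x_j|\le r.
\end{equation}
Integrating and summing, we get $\int\sum_jR_j^+\,d\mu\le\int\sum_j\tilde R_j\,d\mu$. The right side counts each user's spending once, and the left side counts a tied user's spending at least twice. So, $\mu$-almost surely, no user with positive spending is tied.

The payoffs of $\mu$ are therefore $V_j$ under every rule for ties. Since $R_j\le R_j^+$, inequality (\ref{eq:plus}) excludes profitable deviations within $[-r,r]$, and ($*$) excludes all others.

\section{The Brownian limit (proof of Lemma \ref{lem:limit})}\label{app:limit}
Fix $K$, and let $\|\xi\|\le K$ and $x=I^{-1/3}\xi$. By (\ref{eq:spend}) and Lemma \ref{lem:fluct}, $S_j(x)/I\to\pi_j(0)<\rho_j$ in probability, uniformly in $\xi$. So with probability tending to one, $R_j=S_j$ on this set, and
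\[
Y_j^I(\xi)=I^{2/3}\big[\pi_j(x)-\pi_j(0,x_{-j})\big]+\sum_{k\ne j}W_{jk}^I(\xi_k-\xi_j)+I^{-1/3}\big[\G\tilde f_j(x)+O(1)\big],
\]
where $W_{jk}^I(u)=I^{-1/3}\G n_{jk}(I^{-1/3}u)$. By Taylor's theorem and $\partial_j\pi_j(0)=0$, the first term converges uniformly to the quadratic part of (\ref{eq:Y}). By Lemma \ref{lem:fluct}, the supremum of the last term has mean $O(I^{-1/6}\sqrt{\log I})$. Also $W_{kj}^I(u)=-W_{jk}^I(-u)+O(I^{-1/3})$ uniformly, since the two sides differ only through at most two users at the endpoints. It remains to treat the $W_{jk}^I$ with $j<k$.

The product $n_{jk}(u)n_{jk}(u')$ is zero if $uu'\le0$. It equals $n_{jk}(u)^2$ if $uu'>0$ and $|u|\le|u'|$. Products for different pairs $\{j,k\}$ vanish, because the events $E_{jk}$ are disjoint. Moreover, $\E n_{jk}(u)=O(|u|)$. By (iv), the covariances of the $W_{jk}^I$ thus converge to those of the $B_{jk}$. The summands are $O(I^{-1/3})$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions.

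For tightness, consider the functions $I^{1/6}n_{jk}(I^{-1/3}u)$ with $|u|\le2K$. They have the envelope $CI^{1/6}\one\{|z_j-z_k|\le2KI^{-1/3}\}$, which is bounded in $L^2$ and is uniformly $o(\sqrt I)$. Their squared $L^2$ distances are at most $C|u-u'|$. They are monotone in $u$, so they are covered by $1+C\varepsilon^{-2}$ brackets of size $\varepsilon$, uniformly in $I$. These are the envelope, continuity and entropy conditions of the bracketing central limit theorem for classes depending on the sample size \cite[Theorem 2.11.23]{VW}. That theorem gives asymptotic tightness in the uniform norm.

\section{The number of undecided users (proof of Theorem \ref{th:main})}\label{app:main}
It suffices to bound the probability of failure by a fixed multiple of $\delta$. Take $K$ and $r=KI^{-1/3}$ from Lemma \ref{lem:improve}, and work on the event of that lemma. Part (a) follows from Proposition \ref{pr:exist} and Lemma \ref{lem:improve}(d).

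\emph{Nearly pure profiles are far from equilibrium.} For a product measure $\mu$ on $[-K,K]^J$, let $\xi,\xi'$ be independent draws from it. For payoffs $P=(P_j)$, extended to mixed strategies by integration, define
\begin{align*}
\mathrm{spr}(\mu)&=\max_j\E_\mu|\xi_j-\xi_j'|,\\
\mathrm{reg}(P,\mu)&=\max_j\sup_{|t|\le K+1}\big[P_j(t,\mu_{-j})-P_j(\mu)\big],\\
\Psi_\beta(P)&=\inf\{\mathrm{reg}(P,\mu):\mathrm{spr}(\mu)\le\beta\}.
\end{align*}
The product measures form a weakly compact set, on which $\mathrm{spr}$ and $\mathrm{reg}(Y,\cdot)$ are continuous. Hence $\Psi_\beta(Y)\uparrow\Psi_0(Y)$ as $\beta\downarrow0$. The number $\Psi_0(Y)$ is a minimum over pure profiles, so it is almost surely positive by Lemma \ref{lem:nopure}.

Choose $\beta>0$ with $\Pr(\Psi_\beta(Y)>\beta)>1-\delta$. The functional $\Psi_\beta$ is $2$-Lipschitz in the uniform norm on $[-K-1,K+1]^J$. By Lemma \ref{lem:limit}, for large $I$,
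\begin{equation}\label{eq:Psi}
\Psi_\beta(Y^I)>\beta
\end{equation}
with probability at least $1-\delta$. On this event every rescaled equilibrium has $\mathrm{spr}(\mu)>\beta$, because its regret is zero.

\emph{Part (b).} An undecided user has $|z_{ij}-z_{ik}|\le2r$ for some $j\ne k$. The expected number of such users is $O(Ir)$, so Markov's inequality gives the upper bound.

For the lower bound, fix $j\ne k$ and let
\[
F_I(u)=I^{-2/3}\,\mathrm{sign}(u)\sum_in_{jk}^i(I^{-1/3}u)^2.
\]
By (iv) and Chebyshev's inequality, $F_I(u)\to\sigma_{jk}^2u$ in probability. Since $F_I$ is nondecreasing, the convergence is uniform on $[-2K,2K]$.

Take $\xi,\xi'\in[-K,K]^J$, and put $u=\xi_k-\xi_j$ and $u'=\xi_k'-\xi_j'$. Then $I^{2/3}|F_I(u)-F_I(u')|$ is the sum of $w^2$ over the users in $E_{jk}$ for whom $I^{1/3}(z_j-z_k)$ lies in the half-open interval between $u$ and $u'$. We discard three groups from this sum:
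\begin{itemize}
\item the users at an endpoint, of whom there are at most two;
\item the users in $T_r$, whose expected total number is $O(Ir^2)$;
\item the users with $w\le C_1r$, who contribute $O(Ir^2)$, where $C_1$ bounds the Lipschitz constant of $a\,s(\cdot)$.
\end{itemize}
Every remaining user has positive spending at both price vectors. He strictly prefers $j$ at one of them and $k$ at the other. Since $w$ is bounded and $Ir^2=O(I^{1/3})$, the number of handovers is at least
\[
cI^{2/3}\big(|u-u'|-\varepsilon_I\big),
\]
where $\varepsilon_I\to0$ in probability and $\varepsilon_I$ does not depend on $\xi,\xi',j,k$.

Given an equilibrium, choose $j$ with $\E_\mu|\xi_j-\xi_j'|>\beta$, and any $k\ne j$. The variable $\xi_k-\xi_k'$ has mean zero and is independent of $\xi_j-\xi_j'$. Jensen's inequality gives $\E_\mu|u-u'|>\beta$. Thus $N(\mu)\ge cI^{2/3}(\beta-\varepsilon_I)$ for all equilibria at once.

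\emph{Part (c).} If some $x_k\le-M_0$, apply Lemma \ref{lem:improve}(a) to the provider with the lowest log price. Otherwise, if some $x_j>M$, apply Lemma \ref{lem:improve}(b). If $r\le\|x\|\le M$, Lemma \ref{lem:improve}(c) gives some provider a gain of at least $c_0I^{1/3}$. If $\|x\|\le r$, then (\ref{eq:Psi}) gives a gain above $\beta I^{1/3}$. All revenues are at most $CI$, so the first assertion follows.

At $x=0$, by ($*$) only deviations within $[-r,r]$ matter. By Lemma \ref{lem:limit}, with probability at least $1-\delta$ they gain at most $CI^{1/3}$. Since $R_j(0)\ge c_0I$, the second assertion follows.

\section{Uniqueness of the saddle point (proof of Proposition \ref{pr:saddle})}\label{app:saddle}
\emph{Existence.} Almost surely there is $D$ with $|B(u)|\le D(1+|u|)$ for all $u$. If $|\eta_2|\le|\eta_1|$, then
\[
\Gamma(\eta_1,\eta_2)-\Gamma(0,\eta_2)\le D(2+3|\eta_1|)-\eta_1^2.
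\]
This is negative once $|\eta_1|$ exceeds some $L$, and the corresponding statement holds for player 2. By the minimax theorem, $\Gamma$ has a saddle point on $[-L,L]^2$. Against it, any choice outside $[-L,L]$ is worse than $0$. So it is a saddle point on $\R^2$.

\emph{Uniqueness.} Any two compactly supported saddle points are saddle points on $[-K,K]^2$ for some integer $K$. It is thus enough to prove almost sure uniqueness on each such square.

For $f\in C[-2K,2K]$, let $V(f)$ be the value on that square of the game (\ref{eq:Gamma}) with $f$ in place of $B$. The function $V$ is $1$-Lipschitz, and $V(f+t)=V(f)+t$ for constants $t$.

A real Lipschitz function on a separable Banach space is G\^ateaux differentiable almost everywhere for every Gaussian measure with full support \cite{Phelps}. The law of $B$ plus an independent standard normal constant is such a measure on $C[-2K,2K]$. Adding a constant does not affect differentiability, so $V$ is almost surely G\^ateaux differentiable at $B$. Its derivative is a signed measure $\Lambda$ on $[-2K,2K]$ of total mass one.

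For a compactly supported measure $\lambda$, write $\hat\lambda(\zeta)=\int e^{\zeta u}\lambda(du)$, which is an entire function of $\zeta\in\mathbb C$. Since $\hat\Lambda(0)=1$, the function $\hat\Lambda$ has at most countably many zeros.

Let $\lambda$ be optimal for player 1, and suppose that $\hat\lambda(\zeta)=0$. Let $h(u)$ be the real or the imaginary part of $e^{-\zeta u}$. Then
\[
\int h(\eta_2-\eta_1)\,\lambda(d\eta_1)=0\qquad\text{for all }\eta_2.
\]
So $\lambda$ guarantees the same payoff when $B$ is replaced by $B+th$, and $V(B+th)\ge V(B)$ for all real $t$. The derivative at $t=0$ must vanish, that is, $\int h\,d\Lambda=0$. We have shown that
\begin{equation}\label{eq:zeros}
\lambda\text{ optimal and }\hat\lambda(\zeta)=0\quad\Longrightarrow\quad\hat\Lambda(-\zeta)=0.
\end{equation}

Suppose that $\lambda$ and $\omega$ are distinct optimal strategies of player 1. Their transforms differ and both equal one at zero, so the meromorphic function $\hat\lambda/\hat\omega$ is not constant. By Picard's theorem it omits at most two values. Hence, for all but at most two $t>0$, it takes the value $-t$ at some point $\zeta_t$, and these points are distinct.

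The strategy $(\lambda+t\omega)/(1+t)$ is optimal, and its transform vanishes at $\zeta_t$. By (\ref{eq:zeros}), $\hat\Lambda$ has uncountably many zeros, a contradiction.

For player 2 the argument is the same, with $e^{\zeta u}$ in place of $e^{-\zeta u}$ and with $V(B+th)\le V(B)$.

\end{document}
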